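# Min. Max. One Proof.

Claude

*Autonomous unpublished manuscript*

### A Short Proof that Optimal Total Expected Rewards in Finitely Branching MDPs with Non-Negative Rewards Are Least Fixed Points

**Abstract.** In a countable Markov decision process (MDP) with finitely many actions, finitely many successors per action, and state rewards in $[0,\infty]$, the minimal and maximal total expected rewards are the least fixed points of the Bellman operators. Batz, Kaminski, Matheja, and Winkler prove this theorem as a foundation for probabilistic program verification. Their proof, like the standard textbook proofs, argues differently for minimization and for maximization.

We give one argument for both. A single induction on finite sums places the optimal expected reward above every step of value iteration and below every fixed point. Since value iteration converges to a fixed point, the theorem follows. The proof is self-contained, and it never moves an infimum or supremum over schedulers past a sum or a limit.

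## 1 Introduction

The expected reward of a system with probabilistic and nondeterministic choices can be described in two ways. Operationally, one fixes a scheduler, averages over execution paths, and optimizes over all schedulers. Denotationally, one takes the least solution of Bellman's equations. Soundness proofs for probabilistic program logics rest on the agreement of these descriptions.

**MDPs.** Batz, Kaminski, Matheja, and Winkler [1, Theorem 3] establish this agreement for countable, finitely branching MDPs with non-negative rewards. Both rewards and expected rewards may be infinite. Their proof re-sums the path-based definition and then identifies step-bounded optima with iterates of the Bellman operator. The maximal case follows from Kleene's theorem by swapping two suprema. The minimal case requires swapping a supremum with an infimum. This is justified by constructing an induced Markov chain, applying the maximal case to it, and comparing least fixed points by Park induction.

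**Fixed Points.** Results of this kind go back to Blackwell [5] for maximization and to Strauch [11] for minimization. Bertsekas and Shreve [4] admit infinite one-step costs (see the summary in [13, Section 2]). Brázdil, Kučera, and Novotný [7, Lemma 5] prove a version for stochastic games with finite state rewards. Mechanized least fixed point characterizations are due to Hölzl [8] and to Bøving and Matheja [6].

The simplest earlier argument we know is the textbook one (cf. [10, Chapters III and IV] and [3, Chapter 4]). It has three steps:

1. Decompose the infinite-horizon reward of a scheduler after its first transition.
2. Derive Bellman's equations by merging nearly optimal schedulers for the successor states.
3. Show that the resulting solution is least by unrolling an arbitrary solution finitely often. This is done along all schedulers when maximizing, and along a greedy one when minimizing.

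**Goal of this Paper.** We show that, under the assumptions of [1], the unrolling in Step 3 can do the work of Steps 1 and 2 as well. Applied to a fixed point, it bounds the optimal expected reward from above. Applied to the reward function, it bounds the optimal expected reward from below. One passage to the limit makes the bounds meet.

| Ingredient | Proof in [1] | Textbook proof | This paper |
|---|---|---|---|
| Unrolling finitely many steps | yes | yes | yes |
| A monotone limit in a one-step equation | yes | yes | yes |
| Restarting and merging schedulers | yes | yes | no |
| Moving an optimum over schedulers past a sum or limit | yes | yes | no |
| Different arguments for min and max | yes | yes | no |
| Induced Markov chains and Park induction | yes | no | no |

**Contributions and Outline.**

- Sections 2 and 3 recall the setting of [1], with no added assumption.
- Section 4 proves the least fixed point characterization (Theorem 1) from two short lemmas. No external result is invoked.
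- Section 5 reads off from this proof a memoryless scheduler that is optimal for minimization.

**Origins of the Ideas.** The theorem is not new, and the ingredients are classical. Lemma 1 is the limit argument behind Kleene's fixed point theorem [12]. Lemma 2 is Bellman's backward induction with a terminal reward ([2], [9, Chapter 4]), proved by the one-step computation familiar from martingale verification arguments. Greedy schedulers, fixed points as terminal rewards, and convergence of value iteration for finite action sets all belong to the classical theory [3, 5, 11]. Our contribution is their arrangement into the single chain (3) below, which is valid for minimization and maximization alike. We have not seen this arrangement elsewhere, although it may be folklore.

## 2 Markov Decision Processes

We compute in $[0,\infty]$ with $0\cdot\infty=\infty\cdot 0=0$. Addition and multiplication are then associative, commutative, and monotone, and the distributive law holds. We never subtract rewards, so infinite values need no separate treatment.

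**Definition 1 (MDPs).** An *MDP* $\mathcal M=(S,\mathsf{Act},P)$ consists of a countable set $S$ of states, a finite set $\mathsf{Act}$ of actions, and a function $P\colon S\times\mathsf{Act}\times S\to[0,1]$ such that, for all states $s$ and actions $a$:

1. The set $\mathsf{Succs}_a(s)=\{t\mid P(s,a,t)>0\}$ is finite, and $\sum_t P(s,a,t)\in\{0,1\}$.
2. The set $\mathsf{Act}(s)=\{b\mid \sum_t P(s,b,t)=1\}$ of *enabled* actions is non-empty.

**Definition 2 (Paths and Schedulers).** A *path of length $n$* is a sequence of states $s_0\dots s_n$ in which each $s_{i+1}$ belongs to $\mathsf{Succs}_a(s_i)$ for some $a\in\mathsf{Act}(s_i)$. The finite set of such paths with $s_0=s$ is denoted by $\mathsf{Paths}^{=n}(s)$.

A *scheduler* $\sigma$ maps every non-empty sequence of states $s_0\dots s_k$ to an action in $\mathsf{Act}(s_k)$. It is *memoryless* if this action depends only on $s_k$. The *probability* of a path under $\sigma$ is
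$$\mathsf{Prob}_\sigma(s_0\dots s_n)\;=\;\prod_{i<n}P\big(s_i,\sigma(s_0\dots s_i),s_{i+1}\big).$$

**Example 1 (Waiting or Trying).** Our running example has states $x,y,z$. In $x$, the action *wait* stays in $x$, and the action *try* moves to $x$ or $y$ with probability $\frac12$ each. The only transitions from $y$ and $z$ lead to $z$. ◁

## 3 Expected Rewards

For the rest of the paper, fix an MDP $\mathcal M$ and a *reward function* $\mathsf{rew}\colon S\to[0,\infty]$. Functions $S\to[0,\infty]$ are called *value functions*. Their order, infima, and suprema are taken pointwise.

**Definition 3 (Expected Rewards).** The *expected reward after $n$ steps* under a scheduler $\sigma$ is
$$\mathsf{ER}^{=n}_\sigma(s)\;=\;\sum_{s_0\dots s_n\in\mathsf{Paths}^{=n}(s)}\mathsf{Prob}_\sigma(s_0\dots s_n)\cdot\sum_{i\le n}\mathsf{rew}(s_i).$$
The *total*, *minimal*, and *maximal expected rewards* are
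$$\mathsf{ER}_\sigma=\sup_{n}\mathsf{ER}^{=n}_\sigma,\qquad \mathsf{MinER}=\inf_\sigma\mathsf{ER}_\sigma,\qquad \mathsf{MaxER}=\sup_\sigma\mathsf{ER}_\sigma,$$
where $\sigma$ ranges over all schedulers, memoryless or not.

**Example 2 (Expected Rewards).** In Example 1, write value functions as triples and let $\mathsf{rew}=(0,1,0)$. The state $y$ is visited at most once. From $x$, always waiting earns $0$ and always trying earns $1$. Thus $\mathsf{MinER}=(0,1,0)$ and $\mathsf{MaxER}=(1,1,0)$. ◁

## 4 Expected Rewards as Least Fixed Points

Fix $\operatorname{opt}\in\{\inf,\sup\}$. We write $\alpha\trianglelefteq\beta$, read "$\alpha$ is at least as good as $\beta$", for $\alpha\le\beta$ if $\operatorname{opt}=\inf$ and for $\alpha\ge\beta$ if $\operatorname{opt}=\sup$. Being monotone, sums, products, and suprema preserve $\trianglelefteq$. If a member of a family is at least as good as all members, then it is the $\operatorname{opt}$ of that family. The symbol $\le$ and the word "least" always refer to the usual order.

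**Definition 4 (Bellman Operator).** For a value function $v$, a state $s$, and $a\in\mathsf{Act}(s)$, let
$$Q(s,a,v)=\mathsf{rew}(s)+\sum_{t\in\mathsf{Succs}_a(s)}P(s,a,t)\cdot v(t)
\qquad\text{and}\qquad
\Phi(v)(s)=\operatorname*{opt}_{a\in\mathsf{Act}(s)}Q(s,a,v).$$
Since $\mathsf{Act}(s)$ is finite and non-empty, this optimum is attained. Let $g(s,v)$ be the first action attaining it, in some fixed enumeration of $\mathsf{Act}$.

Thus $\Phi$ is the min-Bellman operator of [1] for $\operatorname{opt}=\inf$, and the max-Bellman operator for $\operatorname{opt}=\sup$. It is monotone, and $\mathsf{rew}\le\Phi(v)$ for every $v$. We first obtain a fixed point by value iteration.

**Lemma 1 (Limit of Value Iteration).** *The value function $u=\sup_n\Phi^n(\mathsf{rew})$ satisfies $\Phi(u)=u$.*

*Proof.* Put $u_n=\Phi^n(\mathsf{rew})$. Since $u_0\le u_1$ and $\Phi$ is monotone, the $u_n$ increase pointwise to $u$. For each state $s$, the number $\Phi(v)(s)$ is computed from finitely many values of $v$ by additions, multiplications with constants in $(0,1]$, and a finite minimum or maximum. All these operations are continuous on $[0,\infty]$. Letting $n\to\infty$ in $u_{n+1}(s)=\Phi(u_n)(s)$ therefore gives $u(s)=\Phi(u)(s)$. ∎

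To connect $\Phi$ with paths, we stop the MDP after $n$ steps and pay out $v$ instead of $\mathsf{rew}$ in the last state.

**Definition 5 (Terminal Rewards and Greedy Schedulers).** For a scheduler $\sigma$, a value function $v$, and $n\in\mathbb N$, let
$$R^n_\sigma(v)(s)\;=\;\sum_{s_0\dots s_n\in\mathsf{Paths}^{=n}(s)}\mathsf{Prob}_\sigma(s_0\dots s_n)\cdot\Big(\sum_{i<n}\mathsf{rew}(s_i)+v(s_n)\Big).$$
We call $\sigma$ *$(n,v)$-greedy* if
$$\sigma(s_0\dots s_k)=g\big(s_k,\Phi^{\,n-1-k}(v)\big)\qquad\text{for all }k<n\text{ and all }s_0,\dots,s_k\in S.$$

An $(n,v)$-greedy scheduler always exists: use this formula for $k<n$ and any enabled action for $k\ge n$. By inspection, $R^n_\sigma$ is monotone and $R^n_\sigma(\mathsf{rew})=\mathsf{ER}^{=n}_\sigma$.

**Lemma 2 (Unrolling).** *For all $n\in\mathbb N$, value functions $v$, and schedulers $\sigma$,*
$$\Phi^n(v)\;\trianglelefteq\;R^n_\sigma(v),$$
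*with equality if $\sigma$ is $(n,v)$-greedy.*

*Proof.* We use induction on $n$, for all $v$ simultaneously. For $n=0$, both sides equal $v$.

For the step, write each path of length $n+1$ from $s$ as $\pi t$ with $\pi=s_0\dots s_n\in\mathsf{Paths}^{=n}(s)$. Its probability is $\mathsf{Prob}_\sigma(\pi)\cdot P(s_n,\sigma(\pi),t)$. Hence only $t\in\mathsf{Succs}_{\sigma(\pi)}(s_n)$ contribute, and the factors $P(s_n,\sigma(\pi),t)$ for these $t$ sum to $1$. This gives
$$
\begin{aligned}
R^{n+1}_\sigma(v)(s)
&=\sum_{\pi}\mathsf{Prob}_\sigma(\pi)\sum_{t}P(s_n,\sigma(\pi),t)\cdot\Big(\sum_{i\le n}\mathsf{rew}(s_i)+v(t)\Big)\\
&=\sum_{\pi}\mathsf{Prob}_\sigma(\pi)\cdot\Big(\sum_{i<n}\mathsf{rew}(s_i)+Q\big(s_n,\sigma(\pi),v\big)\Big).
\end{aligned}\tag{1}
$$
Replacing $Q(s_n,\sigma(\pi),v)$ by $\Phi(v)(s_n)$, which is at least as good, turns (1) into $R^n_\sigma(\Phi(v))(s)$. Together with the induction hypothesis for $\Phi(v)$, we obtain
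$$\Phi^{n+1}(v)\;=\;\Phi^n(\Phi(v))\;\trianglelefteq\;R^n_\sigma(\Phi(v))\;\trianglelefteq\;R^{n+1}_\sigma(v).\tag{2}$$
If $\sigma$ is $(n+1,v)$-greedy, then it is $(n,\Phi(v))$-greedy, and $\sigma(\pi)=g(s_n,v)$ for every $\pi$ in (1). These two facts make the first and the second $\trianglelefteq$ in (2), respectively, an equality. ∎

The main result follows by applying Lemma 2 once to $\mathsf{rew}$ and once to a fixed point.

**Theorem 1 (Expected Rewards as Least Fixed Points; [1, Theorem 3]).** *Let $\mathcal M$ be an MDP as in Definition 1 and let $\mathsf{rew}\colon S\to[0,\infty]$. Then $\operatorname{opt}_\sigma\mathsf{ER}_\sigma$ is the least fixed point of $\Phi$. That is:*

1. *$\mathsf{MinER}$ is the least fixed point of the min-Bellman operator.*
2. *$\mathsf{MaxER}$ is the least fixed point of the max-Bellman operator.*

*Proof.* Let $v$ be any fixed point of $\Phi$, so that $\mathsf{rew}\le\Phi(v)=v$. For every $n$,
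$$
\Phi^n(\mathsf{rew})
\;=\;\operatorname*{opt}_\sigma R^n_\sigma(\mathsf{rew})
\;\le\;\underbrace{\operatorname*{opt}_\sigma\,\sup_m R^m_\sigma(\mathsf{rew})}_{=\ \operatorname{opt}_\sigma\mathsf{ER}_\sigma}
\;\le\;\operatorname*{opt}_\sigma\,\sup_m R^m_\sigma(v)
\;=\;v.\tag{3}
$$
The steps are justified as follows.

- The first equality is Lemma 2, since an $(n,\mathsf{rew})$-greedy scheduler exists.
- The two inequalities hold for each $\sigma$ separately, and $\operatorname{opt}_\sigma$ is monotone with respect to $\le$.
- For the last equality, Lemma 2 gives $v=\Phi^m(v)\trianglelefteq R^m_\sigma(v)$ for all $m$ and $\sigma$. Hence $v\trianglelefteq\sup_m R^m_\sigma(v)$ for all $\sigma$. The scheduler $\gamma_v(s_0\dots s_k)=g(s_k,v)$ attains equality: as $\Phi(v)=v$, it is $(m,v)$-greedy for every $m$ at once.

Since (3) holds for every $n$, the fixed point $u$ of Lemma 1 satisfies
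$$u\;\le\;\operatorname*{opt}_\sigma\mathsf{ER}_\sigma\;\le\;v\qquad\text{for every fixed point }v.$$
So $u$ is the least fixed point, and choosing $v=u$ yields $\operatorname{opt}_\sigma\mathsf{ER}_\sigma=u$. ∎

Because $\mathsf{rew}=\Phi(0)$, the first equality in (3) also recovers the step-bounded characterization [1, Lemma 2].

**Example 3 (The Two Bounds).** Take $\operatorname{opt}=\sup$ in the running example. Then $\Phi^n(\mathsf{rew})=(1-2^{-n},1,0)$, and $(c,1,0)$ is a fixed point for every $c\in[1,\infty]$. At the state $x$, the chain (3) says $1-2^{-n}\le\mathsf{MaxER}(x)\le c$. ◁

## 5 Existence of Optimal Schedulers

Minimization and maximization first behave differently when we ask for a scheduler that attains the optimum. For minimization, the proof above already contains one.

**Corollary 1 (Optimal Schedulers for Minimization; cf. [1, Section 7] and [11]).** *Under the assumptions of Theorem 1, some memoryless scheduler $\gamma$ satisfies $\mathsf{ER}_\gamma(s)=\mathsf{MinER}(s)$ for all states $s$.*

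*Proof.* Let $\operatorname{opt}=\inf$ and $\gamma=\gamma_u$. By the proof of Theorem 1,
$$\mathsf{MinER}\;\le\;\mathsf{ER}_\gamma\;\le\;\sup_m R^m_\gamma(u)\;=\;u\;=\;\mathsf{MinER}.\qquad∎$$

**Example 4 (Greedy Need Not Be Max-Optimal).** For $\operatorname{opt}=\sup$, the running example has $u=(1,1,0)$, and both actions attain $\Phi(u)(x)$. If $g(x,u)$ is *wait*, then $R^m_{\gamma_u}(u)(x)=1$ for all $m$, whereas $\mathsf{ER}_{\gamma_u}(x)=0$. This does not affect (3), which only requires $\gamma_u$ to be optimal when the terminal reward $u$ is paid out. ◁

## 6 Conclusion

We have proved the least fixed point characterization of [1] at full strength, with infinite rewards and history-dependent schedulers, from one limit, one induction, and one chain of inequalities. Theorem 1 can thus replace [1, Theorem 3] unchanged in the soundness proofs for weakest preexpectation calculi given there.

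The argument relies on the finiteness of the action set, which [1] also assumes: it supplies the greedy actions and the continuity in Lemma 1. With infinitely many actions, value iteration can fail to converge to the minimal expected reward (see [13]). That setting is covered by the classical theory [4] but not by our proof.
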